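# An $N^{2/3}$ Law for Eigenvector Localization with Selected Neurons in Gaussian Power-Law Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

When $N$ neurons are sampled at random from a Gaussian population with a power-law spectrum, only about $\sqrt N$ eigenvectors of their Gram matrix stay aligned with the population eigenvectors. We ask how many can stay aligned when the neurons are *selected*, and prove that the answer is $N^{2/3}$, up to logarithmic factors. Given the population Gram matrix, a one-pass rule examines $(1+o(1))N$ neurons and keeps $N$ of them, unweighted. For $\sqrt N\le k\le N^{2/3}/\log^2N$ and at least $4k$ stimuli, each of the top $k$ sample eigenvectors then has squared error $O(k^3\log^6N/N^2)$ with high probability. Conversely, for $C\sqrt{N\log N}\le k\le N$, any $N$ neurons from a pool of polynomial size, with any real weights, leave an average error of order at least $\min\{1,k^3/(N^2\log N)\}$ in eigenvectors with simple nonzero eigenvalues. The upper bound extends to sub-Gaussian populations whose quadratic forms fluctuate enough, whereas some modular populations allow at most about $N^{3/5}$ aligned eigenvectors. In the Gaussian model, the same rule compresses a large recording without knowing the population eigenvectors. It can also create a false eigenvector-by-eigenvector match with a nearby model by discarding a vanishing fraction of the neurons.

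## 1 Introduction

Similarity measures such as CCA and CKA are weighted sums of overlaps between the eigenvectors of two Gram matrices [1]. A recording contains only part of a neural population, and its eigenvectors can differ greatly from those of the whole. Kang, Canatar and Chung [2] identified this delocalization as the main source of bias in measured similarity. For the power-law spectra reported in visual cortex [3], they derived a square-root law: $N$ neurons carry about $\sqrt N$ reliable eigenvectors, so $k$ components call for about $k^2$ neurons.

That law describes a random set of neurons. It leaves open how many neurons it takes to carry $k$ components of a population, since a rank count requires only $k$. The question arises whenever neurons are chosen, for example when units are excluded from an analysis, a large recording is reduced, or features are reweighted to fit a model.

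We settle it, up to logarithms, in the Gaussian power-law model of [2]. About $k^{3/2}$ selected neurons suffice, and fewer do not when the pool has polynomial size. The forward problem is to construct the selection. The backward problem is to determine what a selected sample says about the population.

### 1.1 Our Contributions

All results assume a power-law population spectrum and hold with high probability for large $N$.

- **A selection rule that reaches $N^{2/3}$.** For Gaussian neurons and a given target close to the population Gram matrix, an explicit rule aligns each of the top $k=o(N^{2/3}/\log^2N)$ sample eigenvectors with the target, in the correct order (Theorem 1).
- **A matching lower bound.** Arbitrary weights, unlimited computation and a Gaussian pool of polynomial size improve the threshold by at most logarithmic factors. Between $k\approx\sqrt N$ and $k\approx N^{2/3}$, the optimal squared error is $k^3/N^2$ up to logarithms (Theorem 2).
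- **Populations that are not Gaussian.** The upper bound holds under a tail condition and a fluctuation condition (Theorem 3). It fails for certain modular populations (Theorem 4).
- **Consequences for similarity analysis.** Up to logarithms, a Gaussian recording of $N_0$ neurons can be cut to $N_0^{3/4}$ neurons while keeping its $\sqrt{N_0}$ reliable eigenvectors. Selection against a nearby model can turn vanishing population overlaps into sample overlaps close to one (Corollaries 1 and 2).

### 1.2 Related Works

Earlier work falls into two groups.

1. *Random sampling.* Asymptotic overlap formulas [4] underlie the analysis in [2]. For Gaussian data with a power-law spectrum, Wahl [5] proved that every estimator of the $k$-th eigenvector has minimax squared error at least $c\min\{1,k^2/N\}$. Sample eigenvectors attain this order when $k^2\log^2k\le cN$ [6]; see also [7]. Scalar similarity scores under random subsampling are treated in [8, 9].
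2. *Selection.* Spectral sparsification [10] approximates a rank-$k$ Gram matrix with $N$ weighted columns to relative error $O(\sqrt{k/N})$. Against relative gaps of order $1/k$, this guarantees individual eigenvectors only for $N\gtrsim k^3$. Carathéodory's theorem reproduces such a matrix exactly with $O(k^2)$ weighted columns, and exact preservation of eigenpairs by graph sparsifiers is studied in [11]. Column-based methods [12, 13] control reconstruction error or additive eigenvector error.

We are not aware of an earlier guarantee for each of $k$ power-law eigenvectors with $k^{2-c}$ columns.

Our proofs borrow several ideas. Rejecting a small fraction of a stream to correct its accumulated error is the online thinning principle of Dwivedi et al. [14]. Removing couplings between distant eigenvalues by a small rotation goes back at least to Schrieffer and Wolff [15]. We use resolvent-weighted perturbation bounds in the spirit of [6, 7], and the Fourier method of [16]. The lower bound combines local rotations of the eigenbasis, as in [5], with Warren's counting theorem [17]. The new step is to alternate thinning with rotation over a sequence of spectral scales.

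## 2 Notation & Problem Setup

Population quantities carry a tilde, and $\langle u|v\rangle$ denotes an inner product. A neuron is a vector $x\in\mathbb R^P$ of responses to $P$ stimuli. Neurons are drawn independently, with population Gram matrix
$$
\mathbb E\,xx^\top=\tilde\Sigma=\sum_{i=1}^P\tilde\lambda_i|\tilde u_i\rangle\langle\tilde u_i|,\qquad \tilde\lambda_i=i^{-1-\gamma},\quad\gamma>0 .
$$
Unless stated otherwise, $x\sim\mathcal N(0,\tilde\Sigma)$. This is the random projection model of [2].

The $N$ neurons that are kept have Gram matrix
$$
\Sigma=\frac1N\sum_{\text{kept}}xx^\top=\sum_i\lambda_i|u_i\rangle\langle u_i| .
$$
Eigenvalues are listed in decreasing order. We call $u_i$ *localized* if $\langle u_i|\tilde u_i\rangle^2\to1$. For a model with eigenvectors $w_a$, the sample and population cross-overlaps are $M_{ia}=\langle u_i|w_a\rangle^2$ and $\tilde M_{ia}=\langle\tilde u_i|w_a\rangle^2$.

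We aim at the top $k$ components and assume $P\ge4k$, with no upper limit on $P$. Set
$$
\ell=\log N,\qquad \mu=\tilde\lambda_{4k},\qquad H=\tilde\Sigma+\mu I,\qquad \beta=\frac1{\sqrt k\,\ell}.
$$
For positive definite $D$, the relative norm is $\|V\|_D=\|D^{-1/2}VD^{-1/2}\|$. The Frobenius norm is $\|\cdot\|_F$. Constants $C,c>0$ depend only on $\gamma$ and on the parameters $\nu,\kappa$ introduced below. Throughout, $N$ is sufficiently large in terms of these.

**Targets.** A positive semidefinite matrix $\Sigma^\star$ with eigenpairs $(\lambda_i^\star,u_i^\star)$ is an *admissible target* if
$$
\|\Sigma^\star-\tilde\Sigma\|_H\le\beta,\qquad \lambda^\star_i\ge\Big(1+\frac1{4k}\Big)\lambda^\star_{i+1}\quad(i\le2k).\tag{1}
$$
The population matrix $\tilde\Sigma$ is admissible.

## 3 Theory of Neuron Selection

**Where the exponent comes from.** The following count is heuristic; the proofs are in SI.A and SI.B. A batch of $n$ neurons adds relative noise $\sqrt n/N$ to each entry of the Gram matrix. Entries more than $w$ places from the diagonal rotate an eigenvector by a squared angle of about $nk^2/(N^2w)$. The $kw$ entries closer to the diagonal have Frobenius norm $\sqrt{nkw}/N$.

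Biasing the next $n/2$ neurons can cancel an error of Frobenius norm about $n/N$, so we can afford $w\approx n/k$. The rotation that remains has squared angle $k^3/N^2$, whatever the value of $n$. The correcting batch brings its own noise, so we repeat with batches of half the size.

**The alignment step.** This step separates the noise that can be absorbed by a rotation from the noise that must be cancelled. Fix a smooth even function $\chi$ equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$. Let $D$ and $A$ be positive definite, and let $(d_j,y_j)_{j\le p}$ be the top $p$ eigenpairs of $D$. Let $T$ have columns $\chi\big(\eta^{-1}\log(A/d_j)\big)y_j$, and put
$$
Z=T(T^\top T)^{-1/2},\qquad
\operatorname{Align}(D,A;p,\eta)=Z\operatorname{diag}(d_j)Z^\top+(I-ZZ^\top)A(I-ZZ^\top).\tag{2}
$$

**Algorithm 1: Selecting Neurons by Feedback.** The inputs are $\Sigma^\star,k,N,\gamma$ and a stream of neurons.

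Let $R$ be the largest integer with $\lfloor N2^{-R}\rfloor\ge k\ell^3$. Put $n_r=\lfloor N2^{-r}\rfloor$ for $2\le r\le R$, and $n_1=N-\sum_{r\ge2}n_r$. Set
$$
\eta_r=\frac{n_r}{k^2\ell^3},\qquad h=\Big\lfloor\frac k{10\ell}\Big\rfloor,\qquad m_r=2k-2hr,\qquad\tau=\ell^{-1/4}.
$$
Start from $A_0=D_0=\Sigma^\star+\mu I$. For $r=1,\dots,R$:

1. **Compute the correction.** With $^+$ denoting the pseudoinverse, set
$$
K_r=\frac N{n_r}(A_{r-1}-\mu I)^+(D_{r-1}-A_{r-1})(A_{r-1}-\mu I)^+ .
$$
2. **Select.** Let $\bar q(x)$ be $q(x)=\frac12(x^\top K_rx-\operatorname{Tr}K_r\Sigma^\star)$ clipped to $[-\tau,\tau]$. Keep each incoming neuron with probability $(1+\bar q(x))/(1+\tau)$, until $n_r$ have been kept.
3. **Update.** Set $A_r=A_{r-1}+\frac1N\sum(xx^\top-\Sigma^\star)$, summing over these $n_r$ neurons. Set $D_r=\operatorname{Align}(D_{r-1},A_r;m_{r-1}-h,\eta_r)$.

The cost is $O(\log N)$ eigendecompositions and one quadratic form per neuron.

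**Main result.**

**Theorem 1.** *Let the neurons be Gaussian, let $\sqrt N\le k\le N^{2/3}/\ell^2$, and let $\Sigma^\star$ be admissible. With probability at least $1-1/N$, Algorithm 1 examines at most $(1+3\ell^{-1/4})N$ neurons, keeps $N$ of them, and achieves for every $i\le k$*
$$
1-\langle u_i|u_i^\star\rangle^2\le C\ell^6\frac{k^3}{N^2},\qquad \Big|\frac{\lambda_i}{\lambda_i^\star}-1\Big|\le C\ell^2\frac{\sqrt k}N .
$$

For the converse, consider a pool $x_1,\dots,x_{N_0}$ and define its best achievable error
$$
\operatorname{Err}(N,k)=\inf\ \frac1k\sum_{i\le k}\big(1-\langle v_i|\tilde u_i\rangle^2\big).
$$
The infimum runs over all real weights $s$ with at most $N$ nonzero entries. It also runs over all unit eigenvectors $v_1,\dots,v_k$ of $\sum_js_jx_jx_j^\top$, in any order, that belong to simple nonzero eigenvalues. For unweighted Gaussian subsets, all nonzero eigenvalues are almost surely simple.

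**Theorem 2.** *Let the neurons be Gaussian, let $N\le N_0\le N^\nu$ for a fixed $\nu$, and let $C\sqrt{N\ell}\le k\le N$. With probability at least $1-1/N$,*
$$
\operatorname{Err}(N,k)\ge c\min\Big\{1,\frac{k^3}{N^2\ell}\Big\}.
$$

Two comments help to interpret these theorems.

– All of the top $k$ eigenvectors can be localized when $k=o(N^{2/3}/\ell^2)$. This is impossible when $k\ge N^{2/3}\ell^{1/3}$.

– The target is necessary side information. By [5], no procedure that sees only $O(N)$ Gaussian neurons can consistently estimate eigenvectors beyond index $\sqrt N$. Theorem 1 concerns how many eigenvectors $N$ neurons can carry.

## 4 Applying the Theory to Representational Similarity

### 4.1 Forward Problem: Preserving Overlaps with Few Neurons

For any orthonormal model basis, comparing rank-one projectors in trace norm gives
$$
\sum_a|M_{ia}-\tilde M_{ia}|\le2\sqrt{1-\langle u_i|\tilde u_i\rangle^2}.
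$$
With $\Sigma^\star=\tilde\Sigma$, one selected set therefore reproduces each of the first $k$ rows of $\tilde M$ to within $C\ell^3k^{3/2}/N$, for all models at once. The target can also be taken from the recording itself.

**Corollary 1.** *In the setting of Theorem 1, let $\Sigma^\star$ be the Gram matrix of $N_0\ge Ck^2\ell^3$ additional independent neurons. With probability at least $1-2/N$, the $N$ kept neurons satisfy*
$$
1-\langle u_i|\tilde u_i\rangle^2\le C\Big(\ell\frac{k^2}{N_0}+\ell^6\frac{k^3}{N^2}\Big)\qquad(i\le k).
$$

**Practical implication.** Ignoring logarithms, finding $k$ components takes $k^2$ neurons, while carrying them takes only $k^{3/2}$.

### 4.2 Backward Problem: Interpreting a Selected Sample

A model's Gram matrix is always available, so it can serve as the target.

**Corollary 2.** *Let the neurons be Gaussian and $\sqrt N\le k=o(N^{2/3}/\ell^2)$. There is a model with the population's eigenvalues that has the following two properties.*

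- *For at least $k/3$ indices $a\le k$, every population overlap is small: $\max_i\tilde M_{ia}\le C\ell/\sqrt k$.*
- *With probability at least $1-1/N$, Algorithm 1 with this model as target discards $o(N)$ neurons and produces $M_{aa}=1-o(1)$ for all $a\le k$.*

This is a quantitative form of the warning against circular analysis [18]. The model here is close to the population as a matrix, and it is the eigenvector-by-eigenvector match that is false. In the other direction, Theorem 2 limits feature reweighting [19]. Even with the true model, reweighting $N$ Gaussian neurons cannot match all of the top $N^{2/3}\ell^{1/3}$ eigenvectors.

### 4.3 Which Populations Obey the Law?

Write $z=\tilde\Sigma^{-1/2}x$. Suppose that for some fixed $\kappa\ge1$, all unit vectors $v$ and all symmetric matrices $B$,
$$
\|\langle z|v\rangle\|_{\psi_2}\le\kappa,\qquad \mathbb E\,|z^\top Bz-\operatorname{Tr}B|\ge\kappa^{-1}\|B\|_F,\tag{3}
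$$
where $\psi_2$ is the sub-Gaussian norm.

**Theorem 3.** *Under (3), the conclusions of Theorem 1 hold for the same $k$ and targets, once the function $q$ in Algorithm 1 is replaced by one that depends on the population law.*

Condition (3) holds if $z$ has independent, centered, uniformly sub-Gaussian coordinates in some orthonormal basis, with $\operatorname{Var}(z_j^2)$ bounded below. It also holds for any sub-Gaussian population after a fixed fraction of its variance is replaced by independent Gaussian variability (SI.A.5). Some assumption of this kind is needed.

**Theorem 4.** *Let $C(N\ell)^{3/5}\le k\le N$ and $N\le N_0\le N^\nu$. There is a population with Gram matrix $\tilde\Sigma$, in which each neuron responds within one of several orthogonal subspaces, such that $\operatorname{Err}(N,k)\ge c$ with probability at least $1-1/N$.*

## 5 Conclusion and Outlook

In Gaussian power-law populations, the square-root law is a property of random sampling. When neurons are selected from a pool of polynomial size, it is replaced by an $N^{2/3}$ law, up to logarithms. Discarding a vanishing fraction of the neurons already attains this limit. The way neurons entered an analysis therefore matters when individual overlaps are interpreted.

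**Future Directions.** The exact logarithmic factor remains open. So does the optimal exponent for arbitrary populations, which Theorem 4 shows to be at most $3/5$.

## 6 Limitations

The results are asymptotic. The constants are not optimized, and we report no experiments. The rule needs a target accurate to relative error $\beta$, and trial-to-trial noise is not modeled. The matching lower bound is proved for Gaussian pools of polynomial size. Theorem 3 makes no claim about running time.

## SI.A Detailed Derivation of the Upper Bounds

Throughout this section, $\sqrt N\le k\le N^{2/3}/\ell^2$. The power law gives $\operatorname{Tr}(\tilde\Sigma H^{-1})\le Ck$. We use freely that $\|\cdot\|_D$ and $\|\cdot\|_H$ agree up to constants when $cH\preceq D\preceq CH$.

### A.1 Standard tools

**Concentration.** Call a law *tame* if its density with respect to the population law lies in $[\frac13,3]$. Let $\xi_1,\dots,\xi_n$ be i.i.d. and tame. Let $G$ be symmetric, with $\|G\tilde\Sigma G\|\le\sigma$ and $\operatorname{Tr}(G\tilde\Sigma G)+\sigma\ell\le S$. Then, with probability at least $1-N^{-10}$,
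$$
\Big\|\sum_sG\big(\xi_s\xi_s^\top-\mathbb E\,\xi\xi^\top\big)G\Big\|\le C\big(\sqrt{n\sigma S}+S\big).\tag{S1}
$$
This is the sub-Gaussian covariance bound [20, Theorem 9]. It applies because a tame vector is sub-Gaussian, has second moment between $\tilde\Sigma/3$ and $3\tilde\Sigma$, and can be centered by multiplying it by a random sign.

**Relative perturbation.** Suppose $\|A-D\|_D\le\varepsilon\le\frac12$. Let $v$ be a unit eigenvector of $A$ with eigenvalue $a$. Let $\Pi$ project onto eigenvectors of $D$ whose eigenvalues $d$ satisfy $|\log(a/d)|\ge g$. Then the ordered eigenvalues $a_i,d_i$ and the vector $v$ satisfy
$$
|a_i/d_i-1|\le\varepsilon\ \text{ for all }i,\qquad \|\Pi v\|\le2\varepsilon/g.\tag{S2}
$$
The first bound is the min–max principle. The second follows from
$$
(aD)^{-1/2}(a-D)v=D^{-1/2}(A-D)A^{-1/2}v
$$
and the inequality $|a-d|/\sqrt{ad}\ge|\log(a/d)|$.

**Entrywise multipliers.** Let $\theta_{ij}=\log(a_i/d_j)$, and let $\circ$ denote the entrywise product. For $\varphi\in H^1(\mathbb R)$,
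$$
\|\varphi(\theta)\circ X\|\le C\big(\|\varphi\|_{L^2}\|\varphi'\|_{L^2}\big)^{1/2}\|X\|.\tag{S3}
$$
Indeed, Fourier inversion gives $\varphi(\theta)\circ X=\int\hat\varphi(s)\operatorname{diag}(a_i^{\mathrm is})X\operatorname{diag}(d_j^{-\mathrm is})\,ds$. Cauchy–Schwarz bounds $\|\hat\varphi\|_{L^1}$ by the factor in (S3).

### A.2 The alignment step

For $t,\zeta>0$, put $W_{t,\zeta}=|D-t(1+\mathrm i\zeta)|^{-1/2}$.

**Lemma 1.** *Let $A=D+V$, let $\eta\le\frac14$, and let $\delta$ be at most a small constant. Suppose $\|V\|_D\le\delta$ and*
$$
\|W_{t,\zeta}VW_{t,\zeta}\|\le\delta\sqrt{\eta/\zeta}
$$
*for all $t\in\{d_1,\dots,d_p\}$ and all $\zeta\in\{\eta,2\eta,4\eta,\dots\}$ with $\zeta\le1$. Let $Y=(y_1,\dots,y_p)$ and $D'=\operatorname{Align}(D,A;p,\eta)$. Then*
$$
\|Z-Y\|\le C\delta,\qquad\|D'-A\|_A\le C\delta\eta .
$$
*The range of $D'-A$ lies in the span of the eigenvectors of $A$ with eigenvalue at least $e^{-\eta}d_p$.*

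*Proof.* Work in the eigenbasis of $A=\operatorname{diag}(a_i)$. Put $\mathsf d=\operatorname{diag}(d_1,\dots,d_p)$ and $F=A^{-1/2}VY\mathsf d^{-1/2}$. Since $VY=AY-Y\mathsf d$,
$$
F=2\sinh(\theta/2)\circ Y,\qquad\|F\|\le2\delta,\qquad T=\chi(\theta/\eta)\circ Y .
$$

*Step 1: entries near the diagonal.* Let $F^\zeta=\chi(\theta/\zeta)\circ F$. We claim that
$$
\|F^\zeta\|\le C\delta\sqrt{\eta\zeta}.\tag{S4}
$$
Cut the logarithmic axis into intervals of length $\zeta$. Let $J$ be the set of columns with $\log d_j$ in one interval, and let $t$ be one of these $d_j$. Write $W=W_{t,\zeta}$ and $t'=t(1+\mathrm i\zeta)$.

The matrix $W(A-t')W$ is a unitary matrix plus $WVW$, so its inverse has norm at most $2$. Let $\Pi$ project onto the rows with $|\log(a_i/t)|\le2\zeta$. Then
$$
\Pi\preceq C\zeta t\operatorname{Im}(A-t')^{-1}\preceq C\zeta t\,W^2 .
$$
Hence $\|\Pi W^{-1}\|^2\le C\zeta t$. Also $\|W^{-1}Y_J\|^2\le C\zeta t$, because the columns of $Y_J$ are eigenvectors of $D$ with eigenvalues near $t$. Therefore
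$$
\|\Pi F_J\|\le Ct^{-1}\|\Pi W^{-1}\|\,\|WVW\|\,\|W^{-1}Y_J\|\le C\delta\sqrt{\eta\zeta}.
$$
The columns $J$ of $F^\zeta$ equal $\chi(\theta/\zeta)\circ\Pi F_J$, so they obey the same bound by (S3). Each row of $F^\zeta$ is nonzero in at most three of these column groups. This proves (S4).

*Step 2: entries far from the diagonal.* Let $\zeta_1\in(\frac14,\frac12]$ be of the form $2^j\eta$. Summing over the dyadic scales $\eta\le\zeta<\zeta_1$,
$$
Y-T=\sum_\zeta\frac{\chi(\theta/2\zeta)-\chi(\theta/\zeta)}{2\sinh(\theta/2)}\circ F^{4\zeta}+\frac{1-\chi(\theta/\zeta_1)}{2\sinh(\theta/2)}\circ F .
$$
By (S3), the multipliers in the sum have norm at most $C/\zeta$, and the last multiplier has norm at most $C$. Thus
$$
\|Y-T\|\le C\delta\sum_\zeta\sqrt{\eta/\zeta}+C\delta\le C\delta .
$$
It follows that $T^\top T=I+O(\delta)$ and $\|Z-Y\|\le C\delta$.

*Step 3: the residual.* For a $P\times p$ matrix $X$, put $X_\pm=A^{\pm1/2}X\mathsf d^{\mp1/2}$. Then
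$$
T_\pm-T=\frac{(e^{\pm\theta/2}-1)\chi(\theta)}{2\sinh(\theta/2)}\circ F^\eta .
$$
The multiplier is a fixed smooth function of compact support, so $\|T_\pm-T\|\le C\delta\eta$.

Next, $\mathsf d^{\pm1/2}T^\top T\mathsf d^{\mp1/2}=T_\mp^\top T_\pm$. The binomial series for the inverse square root respects similarity and is Lipschitz near $I$. Hence
$$
Z_\pm=T_\pm(T_\mp^\top T_\pm)^{-1/2}=Z+O(\delta\eta).
$$
By (2),
$$
A^{-1/2}D'A^{-1/2}=Z_-Z_-^\top+(I-Z_-Z_+^\top)(I-Z_+Z_-^\top).
$$
Replacing $Z_\pm$ by $Z$ turns the right side into $I$. This proves the residual bound.

Finally, the columns of $Z$ lie in the stated invariant subspace of $A$. By (2), so does the range of $D'-A$. ∎

### A.3 One batch of neurons

Call $D$ *$m$-regular* if $\|D-H\|_H\le\frac12$, $d_m\ge2\mu$, and $d_i\ge(1+\frac1{8k})d_{i+1}$ for all $i<m$.

**Lemma 2.** *Let $D$ be $m$-regular with $k\le m\le3k$. Let $\xi_1,\dots,\xi_n$ be i.i.d. and tame, with $n\ge k\ell$. For $\omega>0$, $\eta\in[1/k,1/4]$ and a deterministic symmetric matrix $V_0$, put*
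$$
A=D+\omega\sum_s\big(\xi_s\xi_s^\top-\mathbb E\,\xi\xi^\top\big)+V_0,\qquad\rho=\omega\sqrt{nk\ell\eta}.
$$
*Assume $\|V_0\|_H\le2\rho$, $\rho/\eta\le1/\ell$ and $\rho/\sqrt\eta\le N^{-1/6}$. There is a constant $C_1$ such that, with probability at least $1-N^{-5}$, the matrix $D'=\operatorname{Align}(D,A;m-h,\eta)$ satisfies the following.*

*(a) Its top $m-2h$ eigenvalues are those of $D$. The corresponding unit eigenvectors differ by at most $C_1\rho/\eta$, up to sign.*

*(b) $\|D'-A\|_H\le C_1\rho$, and the range of $D'-A$ lies in the spectral subspace of $A$ for $[\frac32\mu,\infty)$.*

*(c) $\|A-D\|_H\le C_1\rho/\sqrt\eta$.*

*Proof.* Let $G=W_{t,\zeta}$ with $t=d_j$, $j\le m-h$ and $\eta\le\zeta\le1$. Put $f_i=d_i/|d_i-t(1+\mathrm i\zeta)|$. For every $i$ we have $f_i\le2/\zeta\le2k$. The gap condition also gives
$$
f_i\le1+\frac{8k}{|i-j|}\quad(i\le m,\ i\ne j),\qquad f_i\le\frac{8k}h\le C\ell\quad(i>m).
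$$
Since $\tilde\Sigma\preceq H\preceq2D$, we have $\|G\tilde\Sigma G\|\le\|GHG\|\le4/\zeta$.

In the eigenbasis of $D$, the diagonal entries of $D^{-1/2}\tilde\Sigma D^{-1/2}$ are at most $2$ and have sum at most $Ck$. Consequently
$$
\operatorname{Tr}(G\tilde\Sigma G)\le2\sum_{i\le m}f_i+C\ell k\le Ck\ell .
$$
Apply (S1) with $\sigma=4/\zeta$ and $S=Ck\ell$. Since $n\ge k\ell$,
$$
\|G(A-D)G\|\le C\omega\sqrt{nk\ell/\zeta}+C\rho/\zeta\le C\frac\rho\eta\sqrt{\eta/\zeta}.
$$
Applying (S1) with $G=H^{-1/2}$ gives (c). A union bound over the $O(k\ell)$ choices of $G$ shows that Lemma 1 applies with $\delta=C\rho/\eta$. This gives (b), because $2e^{-1/4}>\frac32$.

The columns of $Z$ are eigenvectors of $D'$ with eigenvalues $d_1,\dots,d_{m-h}$. To obtain (a), it remains to exclude a unit eigenvector $v$ of $D'$ that is orthogonal to them and has eigenvalue at least $d_{m-2h}$.

Such a vector has $\|Y^\top v\|\le\|Z-Y\|\le C/\ell$. On the orthogonal complement of $Y$, the eigenvalues of $D$ are at most $d_{m-h}$. They are therefore at logarithmic distance at least $c/\ell$ from the eigenvalue of $v$. Since $\|D'-D\|_H\le CN^{-1/6}$, (S2) bounds the remaining component of $v$ by $C\ell N^{-1/6}$. This contradicts $\|v\|=1$. ∎

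### A.4 Proof of Theorem 1

Put $\rho_r=\beta n_r/N$ and $\delta=\ell^2k^{3/2}/N$. The parameters of Algorithm 1 satisfy
$$
\rho_r=\frac{\sqrt{n_rk\ell\eta_r}}N,\qquad\frac{\rho_r}{\eta_r}=\delta\le\frac1\ell,\qquad\frac{\rho_r}{\sqrt{\eta_r}}\le N^{-1/6},\qquad\frac1k\le\eta_r\le\ell^{-3}.
$$
Moreover, $n_{r-1}\le5n_r$ for $r\ge2$, $R\le\log_2N$, $\eta_R\le3/k$ and $m_R\ge3k/2$.

We prove the following by induction on $r$, with the constant $C_1$ of Lemma 2.

(i) The top $m_r$ eigenvalues of $D_r$ are $\lambda_i^\star+\mu$. Their eigenvectors are within $C_1r\delta$ of $\pm u_i^\star$.

(ii) $\|D_r-A_r\|_H\le C_1\rho_r$, and the range of $D_r-A_r$ lies in the spectral subspace of $A_r$ for $[\frac32\mu,\infty)$.

(iii) Both $\|A_r-H\|_H$ and $\|D_r-H\|_H$ are at most $\beta+2C_1rN^{-1/6}=o(1)$.

These hold for $r=0$, with $\rho_0=0$. By (1), $\lambda^\star_{2k+1}\ge\mu$, so (i) and (iii) imply that $D_r$ is $m_r$-regular.

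Condition on the first $r-1$ rounds. Write $A=A_{r-1}$, $\Delta=D_{r-1}-A_{r-1}$ and $K=K_r$.

*Size of the correction.* On the spectral subspace in (ii), we have $A(A-\mu I)^{-1}\preceq3I$. By (iii), this subspace has dimension at most $\#\{i:\tilde\lambda_i\ge\mu/4\}\le Ck$. Hence
$$
\|H^{1/2}KH^{1/2}\|\le C\beta,\qquad\operatorname{rank}K\le Ck,\qquad(A-\mu I)K(A-\mu I)=\frac N{n_r}\Delta .
$$
Put $B=\tilde\Sigma^{1/2}K\tilde\Sigma^{1/2}$. Since $\|A-\mu I-\tilde\Sigma\|_H=o(1)$, we obtain
$$
\|B\|\le C\beta,\qquad\|B\|_F\le\frac C\ell,\qquad\Big\|\tilde\Sigma K\tilde\Sigma-\frac N{n_r}\Delta\Big\|_H=o(\beta).\tag{S5}
$$

*Law of the kept neurons.* By (1),
$$
|\mathbb Eq|=\tfrac12\big|\operatorname{Tr}K(\tilde\Sigma-\Sigma^\star)\big|\le Ck\beta^2=C/\ell^2 .
$$
The Hanson–Wright inequality [21] states that
$$
\mathbb P(|q-\mathbb Eq|>t)\le2\exp\big(-c\min\{t^2/\|B\|_F^2,\ t/\|B\|\}\big).
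$$
It gives $\mathbb P(|q|>\tau)\le2e^{-c\ell^{3/2}}$ and $\mathbb Eq^4\le C$. Therefore $\|q-\bar q\|_{L^2}\le1/N$.

The neurons $\xi$ kept in round $r$ are conditionally i.i.d. with density $(1+\bar q)/(1+\mathbb E\bar q)$, so they are tame. The Gaussian fourth-moment formula gives $\operatorname{Cov}(q,xx^\top)=\tilde\Sigma K\tilde\Sigma$. Thus, in the norm $\|\cdot\|_H$,
$$
\mathbb E\,\xi\xi^\top=\tilde\Sigma+\frac{\operatorname{Cov}(\bar q,xx^\top)}{1+\mathbb E\bar q}=\tilde\Sigma+\frac N{n_r}\Delta+o(\beta).\tag{S6}
$$

*Cancellation.* The update can be written as
$$
A_r=D_{r-1}+\frac1N\sum\big(\xi\xi^\top-\mathbb E\,\xi\xi^\top\big)+V_0,\qquad V_0=\frac{n_r}N\big(\mathbb E\,\xi\xi^\top-\Sigma^\star\big)-\Delta .
$$
By (S6) and (1), $\|V_0\|_H\le(1+o(1))\rho_r\le2\rho_r$. The old residual enters only through the $o(1)$ term, so the constants do not grow from round to round. Lemma 2 with $\omega=1/N$ now yields (i)–(iii) for round $r$.

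*Conclusion.* After the last round,
$$
A_R=\Sigma+\mu I,\qquad\|A_R-D_R\|_H\le C_1\delta\eta_R\le C\delta/k .
$$
The first part of (S2) gives the eigenvalue bound. The top $k+1$ eigenvalues of $D_R$ have logarithmic gaps at least $c/k$. The second part of (S2) therefore places $u_i$ within angle $C\delta$ of the $i$-th eigenvector of $D_R$, for each $i\le k$. By (i), its angle to $u_i^\star$ is at most $C\ell\delta$, as claimed.

Each neuron is rejected with probability at most $2\tau$, whatever the past. By Chernoff's bound, more than $(1+3\tau)N$ neurons are examined with probability at most $e^{-c\tau N}$. The total failure probability is at most $RN^{-5}+e^{-c\tau N}\le1/N$. ∎

### A.5 Proof of Theorem 3

Lemma 2 uses only the first condition in (3). It therefore suffices to construct $q$ with $|q|\le\tau$ for which (S6) holds.

The set $\{\mathbb E[q_0(z)(zz^\top-I)]:|q_0|\le1\}$ is compact and convex. Its support function at $B$ is $\mathbb E|z^\top Bz-\operatorname{Tr}B|$. By (3), it contains the Frobenius ball of radius $1/\kappa$ in the space of symmetric matrices.

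For the matrix $B$ in (S5), there is thus a function $q_0$ with $|q_0|\le C/\ell$ and $\mathbb E[q_0(zz^\top-I)]=B$. Take $q=q_0-\mathbb Eq_0$. No clipping occurs, and $\mathbb E\,\xi\xi^\top=\tilde\Sigma+\tilde\Sigma K\tilde\Sigma$. This gives (S6). ∎

To check the two examples, put $Q=z^\top Bz-\operatorname{Tr}B$ and use $\mathbb E|Q|\ge(\mathbb EQ^2)^{3/2}/(\mathbb EQ^4)^{1/2}$.

- For independent coordinates, $\mathbb EQ^2=2\sum_{i\ne j}B_{ij}^2+\sum_iB_{ii}^2\operatorname{Var}(z_i^2)$. Hanson–Wright gives $\mathbb EQ^4\le C\|B\|_F^4$.
- For $z=\sqrt{1-\sigma^2}\,z'+\sigma g$ with $g$ an independent standard Gaussian vector, condition on $z'$. Then $Q$ is a Gaussian polynomial of degree two with variance at least $2\sigma^4\|B\|_F^2$. Its $L^4$ and $L^2$ norms are comparable.

### A.6 Proofs of the corollaries

*Corollary 1.* The matrix $H$ is $3k$-regular. Apply Lemma 2 with $D=H$, $n=N_0$, $\omega=1/N_0$, $\eta=1/k$ and $V_0=0$. Here $A=\Sigma^\star+\mu I$ and $\rho=\sqrt{\ell/N_0}$.

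Part (c) gives $\|\Sigma^\star-\tilde\Sigma\|_H\le\beta$. Parts (a) and (b), together with (S2), give $\lambda_i^\star=\tilde\lambda_i(1+o(1/k))$ for $i\le2k+1$. So $\Sigma^\star$ is admissible. They also give $1-\langle u_i^\star|\tilde u_i\rangle^2\le C\ell k^2/N_0$ for $i\le k$. Now apply Theorem 1 conditionally on $\Sigma^\star$. ∎

*Corollary 2.* Let $b$ be the largest power of two not exceeding $c\sqrt k/\ell$. Split the indices in $(k/2,k]$ into consecutive blocks of size $b$, leaving fewer than $b$ over. Form the model by rotating the population eigenvectors in each block by a normalized Hadamard matrix.

Every rotated vector has squared overlap at most $1/b$ with every $\tilde u_i$. The eigenvalues within a block differ by a relative amount at most $Cb/k$, so the model is admissible for small $c$. Apply Theorem 1. ∎

## SI.B Limits of Neuron Selection

Work in the population eigenbasis. Fix a set $\mathcal I$ of $m\le N$ coordinates, with coordinate projection $\Pi$. For tuples of unit vectors indexed by $\mathcal I$, define the pseudometric
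$$
\operatorname{dist}(v,v')^2=\frac1m\sum_{i\in\mathcal I}\big\|\Pi(v_iv_i^\top-v_i'v_i'^\top)\Pi\big\|_F^2\le\frac2m\sum_{i\in\mathcal I}\big(1-\langle v_i|v_i'\rangle^2\big).
$$
Let $X\in\mathbb R^{P\times n}$ with $n\le N$. Call a tuple *reachable* if, for some $s\in\mathbb R^n$, all its members are eigenvectors of $X\operatorname{diag}(s)X^\top$ with simple nonzero eigenvalues.

### B.1 Counting reachable eigenvectors

**Lemma 3.** *For every $X$, the reachable tuples can be covered by $e^{C(n+m)\ell}$ sets of diameter at most $1/N$.*

*Proof.* Let $A(s)$ be the restriction of $X\operatorname{diag}(s)X^\top$ to the column space of $X$. Put $f(s,t)=\det(t-A(s))$. Let $g_{ab}(s,t)$ be the $(a,b)$ entry of the adjugate of $t-A(s)$, extended by zero to $\mathbb R^P$.

At a simple eigenvalue $t$ with unit eigenvector $v$, we have $g_{ab}=v(a)v(b)\,\partial_tf$. At a multiple eigenvalue, both $g_{ab}$ and $\partial_tf$ vanish. The resultant
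$$
\Phi_{ab\vartheta}(s)=\prod_{t:\,f(s,t)=0}\big(g_{ab}(s,t)-\vartheta\,\partial_tf(s,t)\big),
$$
with roots counted with multiplicity, is a polynomial in $s$ of degree at most $N^2$. It is nonzero at $s$ exactly when the spectrum of $A(s)$ is simple and no unit eigenvector has $v(a)v(b)=\vartheta$.

Some $A(s)$ has simple spectrum: put widely separated weights on a basis of columns. So $\Phi_{ab\vartheta}$ is a nonzero polynomial for all but finitely many $\vartheta$. Choose $O(N^2)$ such thresholds that cut $[-1,1]$ into pieces of length at most $N^{-2}$. Let $\Phi$ be the product of the $\Phi_{ab\vartheta}$ over these thresholds and over $a,b\in\mathcal I$. Its degree is at most $CN^6$.

By Warren's theorem [17], the complement of the zero set of a polynomial of degree at most $d$ on $\mathbb R^n$ has at most $(Cd)^n$ connected components. On each component of $\{\Phi\ne0\}$, every product $v(a)v(b)$ of every ordered eigenvector stays between two consecutive thresholds.

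A component and a choice of $m$ eigenvalue labels therefore determine a set of diameter at most $m/N^2\le1/N$. There are at most $(CN^6)^nN^m$ such sets. Their closures cover all reachable tuples, because $\{\Phi\ne0\}$ is dense and the projector of a simple eigenvalue is continuous in $s$. ∎

### B.2 The probability that a fixed set of neurons succeeds

**Lemma 4.** *Let $X$ have $n$ independent $\mathcal N(0,\Lambda)$ columns, with $\Lambda$ diagonal and positive. Suppose $\mathcal I$ is split into blocks of size $L\ge C$, and that within each block the entries of $\Lambda$ differ by a factor at most $1+g\le2$. Let $N^{-1/2}\le\varepsilon\le\frac14$. Then the probability $\pi$ that some reachable tuple satisfies $\frac1m\sum_{i\in\mathcal I}(1-v_i(i)^2)\le c\varepsilon^2$ obeys*
$$
\pi^2\le\exp\big(C(n+m)\ell-cmL+Cnm\varepsilon^2g^2\big).
$$

*Proof.* *A packing of rotations.* Consider antisymmetric block-diagonal matrices on $\mathcal I$ whose $b=m(L-1)/2$ free entries are $\pm1/(C\sqrt L)$. A uniformly random block has norm at most $1$ with probability at least $\frac12$. So a fraction at least $2^{-m/L}$ of these matrices has norm at most $1$.

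A Hamming ball of radius $b/4$ contains a fraction at most $e^{-b/8}$ of them. Greedy selection thus gives $e^{cmL}$ matrices $J$ with $\|J\|\le1$ and $\|J-J'\|_F^2\ge cm$ for distinct members.

Put $O=e^{\varepsilon J}$, extended by the identity outside $\mathcal I$. The exponential series gives
$$
\|O-O'\|_F\ge(2-e^\varepsilon)\,\varepsilon\,\|J-J'\|_F .
$$
Corresponding columns $o,o'$ have positive inner product, so $\|oo^\top-o'o'^\top\|_F\ge\|o-o'\|$. Identifying $O$ with its columns in $\mathcal I$, we get $\operatorname{dist}(O,O')\ge c_1\varepsilon$ for a constant $c_1>0$.

*Some rotation is rarely reached.* Let $\mathcal E_O$ be the event that a reachable tuple lies within $c_1\varepsilon/3$ of $O$. Let $\mathcal E$ be the same event for the identity matrix, so that $\pi\le\mathbb P(\mathcal E)$.

Each covering set of Lemma 3 can serve at most one $O$. Hence, for every $X$, at most $e^{C(n+m)\ell}$ of the events $\mathcal E_O$ occur. Some $O$ in the packing therefore satisfies
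$$
\mathbb P(\mathcal E_O)\le e^{C(n+m)\ell-cmL}.
$$

*Change of measure.* Since $O$ commutes with $\Pi$, we have $X\in\mathcal E$ if and only if $OX\in\mathcal E_O$. The columns of $OX$ have covariance $O\Lambda O^\top$. Put
$$
\Gamma=\Lambda^{-1/2}O\Lambda O^\top\Lambda^{-1/2}-I .
$$
This matrix has rank at most $m$. Subtracting a scalar from $\Lambda$ in each block shows that $\|\Gamma\|\le2\varepsilon g\le\frac12$. The likelihood ratio of $OX$ with respect to $X$ has second moment
$$
\det(I-\Gamma^2)^{-n/2}\le e^{Cnm\varepsilon^2g^2}.
$$
Cauchy–Schwarz now gives $\mathbb P(\mathcal E)^2\le e^{Cnm\varepsilon^2g^2}\,\mathbb P(\mathcal E_O)$. ∎

### B.3 Proof of Theorem 2

Take
$$
L=\lceil C_0N\ell/k\rceil,\qquad\varepsilon^2=c_0\min\{1,k^2/(NL)\}.
$$
Let $\mathcal I$ consist of $\lfloor k/(2L)\rfloor$ consecutive blocks of size $L$ in $(k/2,k]$. If $k\ge C\sqrt{N\ell}$ with $C$ large, then $m\asymp k$ and $g\le CL/k\le1$.

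Apply Lemma 4 with $n=N$. For small $c_0$, the last term in the exponent is at most half of $cmL$. For large $C_0$, it follows that $\pi\le e^{-(\nu+1)N\ell}$.

Every allowed weight vector is supported in one of at most $e^{\nu N\ell}$ subsets of size $N$. By a union bound, with probability at least $1-e^{-N\ell}$, every such weighting has average error at least $c\varepsilon^2$ on $\mathcal I$. Since $m\asymp k$ and $\varepsilon^2\ge c\min\{1,k^3/(N^2\ell)\}$, the theorem follows. ∎

### B.4 Proof of Theorem 4

Let $L=\lfloor k^{2/3}\rfloor$. Form $G=\lfloor k/(2L)\rfloor$ modules, each consisting of $L$ consecutive indices in $(k/2,k]$. The remaining indices form one further module. A neuron picks a module uniformly and is Gaussian on it, with covariance equal to the restriction of $(G+1)\tilde\Sigma$. The population Gram matrix is then $\tilde\Sigma$.

Every weighted Gram matrix is block diagonal, so each simple eigenvector lies in a single module. An eigenvector taken from the wrong module has error $1$, so we may bound the error one module at a time. At least half of the first $G$ modules contain at most $n=\lceil2N/G\rceil\le CNk^{-1/3}$ selected neurons.

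Condition on the module labels of the pool. Add independent neurons to any module that has fewer than $n$, which can only lower the achievable error. Apply Lemma 4 to $n$ neurons of one module, with $m=L$, $g=CL/k$ and $\varepsilon=\frac14$. Since $L^3\le k^2$,
$$
\pi^2\le\exp\big(C(n+L)\ell-cL^2\big).
$$
The hypothesis $k\ge C(N\ell)^{3/5}$ makes $n\ell/L^2$ as small as we wish. A union bound over the $G$ modules and at most $e^{\nu n\ell}$ subsets in each leaves a failure probability of at most $e^{-cL^2}\le1/N$.

Outside this event, for every allowed weighting, at least $G/2$ modules have average error at least $c$. These modules contain a constant fraction of the first $k$ indices, so $\operatorname{Err}(N,k)\ge c$. ∎
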